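# About the steepness of memoryless feedback needed for strong string stability with time-headway control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of double-integrator vehicles with constant time headway. Linear feedback of the spacing error is known to need infinite DC gain, for instance an integrator, to be $(L_2,\ell_2)$ string stable when the leader is disturbed. We ask whether a memoryless nonlinearity can replace the integrator. For a PD controller whose proportional term is an odd, continuous, nondecreasing function $k$ of the spacing error, we prove that $(L_2,\ell_2)$ string stability, in the $\epsilon$–$\delta$ sense, holds if and only if $k$ is at least as steep at zero as a cube root. For $(L_p,\ell_q)$ with $1<p<\infty$ and $1\le q<\infty$, the exact exponent is $q/(q+2p)$. The exponent $1/3$ cannot be raised by filtering or communicating spacing errors and relative velocities with uniformly bounded incremental gain, if the controller must work for two different vehicle masses. When $k(e)=ae\log^\sigma(1/|e|)$ near zero, $(L_2,\ell_\infty)$ string stability holds if and only if $\sigma>1/4$. No $k$ in our class achieves the $(L_\infty,\ell_\infty)$ version.

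## 1 Introduction

A vehicle chain is string stable when small disturbances cause small spacing errors, however long the chain is [4]. A time-headway policy, in which the desired gap grows with speed, lets a linear controller keep a local disturbance from being amplified [5]. The stronger $(L_p,\ell_q)$ notions measure both disturbances and errors with an $L_p$ norm over time and an $\ell_q$ norm over vehicles.

Farnam and Sarlette [1] located the obstacle to the $(L_2,\ell_2)$ version. A PD controller can cope with disturbances on all the followers, but one disturbance on the leader defeats every linear spacing-error feedback of finite DC gain. They also showed that a PID controller succeeds, and that cooperative cruise control does not remove the need for infinite DC gain unless it relies on exact cancellation [2].

Other positive results use integral action [6,7], information about the leader [8,9], or a relative-velocity term that cancels the predecessor's influence exactly. The last is a classical design [10], recently extended to nonlinear laws [11]. The nonlinear impossibility result of [3] excludes absolute velocity, and hence time headway. None of these works asks whether the *memory* of the integrator is needed or only its infinite gain, nor how singular a memoryless feedback would have to be.

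We answer this for the controller $u_i=k(e_i)+b\dot e_i$, where $e_i$ is the spacing error, $b\ge0$, and $k$ is odd, continuous and nondecreasing. For ideal double integrators, any positive headway, and the $\epsilon$–$\delta$ definition of [1], the results are as follows.

| Notion | String stability holds |
|---|---|
| $(L_2,\ell_2)$ | iff $\liminf_{e\downarrow0}k(e)/e^{1/3}>0$ |
| $(L_p,\ell_q)$, $1<p<\infty$, $1\le q<\infty$ | iff $\liminf_{e\downarrow0}k(e)/e^{q/(q+2p)}>0$ |
| $(L_2,\ell_\infty)$, for $k(e)=ae\log^\sigma(1/e)$ at small $e>0$ | iff $\sigma>1/4$ |
| $(L_\infty,\ell_\infty)$ | never |

The cube root is also necessary for a much wider class of controllers without integrators, once the vehicle mass is uncertain. Conversely, under the usual headway condition, changing a PD controller in an arbitrarily small zone around zero gives an explicit global bound that tolerates unknown masses and sensor noise. The case $\sigma=0$ of the third line contradicts Theorem 3 of [1]; Remark 2 explains the discrepancy.

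The exponent has a simple origin. With perfect spacing, the leader's acceleration spreads along the chain like heat, the vehicle index playing the role of time. Its *sixth* power is then summable over time and vehicles. Producing an acceleration $u$ takes an error $k^{-1}(u)$, so the squared errors are summable when $k^{-1}$ is cubic.

Several tools are borrowed. Proposition 2 adapts standard space-time estimates for the heat equation, including the interpolation argument of Weissler and Giga [13,14]. Theorem 6 adapts the classical logarithmic counterexample to sup-norm estimates of second derivatives. Fractional-power feedback is well known in finite-time stabilization [12]. To our knowledge, the thresholds above are new.

Section 2 gives the model and basic estimates. Sections 3 and 4 prove necessity and sufficiency of the critical exponent. Section 5 treats the $\ell_\infty$ versions, and Section 6 gives an example.

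## 2 Problem Setting

### 2.1 Model of Vehicle Chain

Let $x_0,\dots,x_N$ be the deviations of the vehicles from a uniform motion. The chain starts with $x=\dot x=0$, and all signals vanish for $t<0$. For $i=1,\dots,N$,
$$\ddot x_0=d_0,\qquad \ddot x_i=g_iu_i+d_i,\tag{1}$$
$$e_i=x_{i-1}-x_i-h\dot x_i,\qquad w_i=\dot x_{i-1}-\dot x_i.\tag{2}$$
Here $h>0$ is the headway and $g_i$ is the ratio of nominal to true mass. We take $g_i=1$ except in Theorems 2 and 3.

### 2.2 Definitions of String Stability

We write $\|y_i\|_p$ for the $L_p$ norm in time, and $\|y\|_{p,q}$ for the $\ell_q$ norm of the sequence $(\|y_i\|_p)_i$. The vector $d$ includes $d_0$.

**Definition.** *The chain is $(L_p,\ell_q)$ string stable if each $\epsilon>0$ admits a $\delta>0$, independent of $N$, for which $\|d\|_{p,q}\le\delta$ implies $\|e\|_{p,q}\le\epsilon$.*

The positive constants $c,C$ may change from line to line. They never depend on $N$, the vehicle or the time horizon.

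### 2.3 Considered controllers

A *spring* is an odd, continuous, nondecreasing function $k:\mathbb R\to\mathbb R$. Except in Theorem 2, the controller is
$$u_i=k(e_i)+b\dot e_i,\qquad b\ge0.\tag{3}$$
The choice $k(e)=ae$ gives the PD controller of [1].

Put $H=1/(1+hs)$. By (2), $x_i=H(x_{i-1}-e_i)$. Iterating this gives, *for any controller*,
$$w_i/h=\ddot x_i+\dot e_i/h=f_i+(\mathcal Me)_i,\tag{4}$$
where
$$f_i=H^id_0,\qquad(\mathcal Me)_i=\frac{sH}{h}e_i-\sum_{l=1}^{i-1}s^2H^{l+1}e_{i-l}.$$
We call $l$ the lag. With $\beta=b+1/h$, the closed loop of (3) is
$$\beta\dot e_i+k(e_i)=W_i:=f_i+(\mathcal Me)_i-d_i.\tag{5}$$

In the coordinates $(e_i,\,x_{i-1}-x_i)$, the dynamics are linear apart from the monotone term $k(e_i)$. Solutions therefore exist for all $t\ge0$, are unique, and depend continuously on the initial state. All filters below are causal, so their bounds also hold on any interval $[0,T]$.

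**Proposition 1.**

*(a) $\|\mathcal Me\|_{2,2}\le 2h^{-2}\|e\|_{2,2}$.*

*(b) Let $1\le p\le r\le\infty$, $m\in\{0,1,2,3\}$ and $i>m$. Then*
$$\|s^mH^i\|_{L_p\to L_r}\le C\,i^{-\frac m2-\frac12\left(\frac1p-\frac1r\right)}.$$
*If $r=p$, this also holds for $i=m\ge1$. In particular, $\|\mathcal Me\|_{p,q}\le C\log(2N)\|e\|_{p,q}$.*

*Proof:* (a) For $s=j\omega\ne0$, $\mathcal M$ is a finite section of the Toeplitz operator with symbol
$$\frac{sH}h-\frac{s^2H^2z}{1-zH}=\frac1{h^2}\Big(\frac1{hs}+\frac1{1-z}\Big)^{-1}.$$
For $|z|=1$, $z\neq1$, the bracket has real part $1/2$. Parseval's identity gives the bound.

(b) The impulse response $\phi_i$ of $H^i$ is the Gamma density with mean $ih$ and variance $ih^2$. It is unimodal, and $\|\phi_i\|_\infty\le Ci^{-1/2}$ by Stirling's formula. Young's convolution inequality gives the case $m=0$. The total variation of $\phi_i$ is $2\|\phi_i\|_\infty$, so $\|sH^i\|_{L_p\to L_p}\le Ci^{-1/2}$. For $i>m$, write $s^mH^i=(sH^{i'})^mH^{i-mi'}$ with $i'=\lfloor i/(m+1)\rfloor$. For $i=m$, write it as $(sH)^m$. Summing over lags gives the last claim. $\square$

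**Proposition 2.**

*(a) $\|f\|_{6,6}^3\le\|d_0\|_2^3/h$.*

*(b) Let $1<p<\infty$. Suppose that either $1\le q<\infty$ and $\gamma=q/(q+2p)$, or $q=\infty$ and $0<\gamma<1$. Then $\|f\|_{p/\gamma,\,q/\gamma}\le C\|d_0\|_p$.*

*Proof:* (a) With $f_0=d_0$, we have $f_{i-1}=f_i+h\dot f_i$. Hence $\|f_{i-1}\|_2^2=\|f_i\|_2^2+h^2\|\dot f_i\|_2^2$. Since $\|f_i\|_\infty^2\le\|f_i\|_2\|\dot f_i\|_2$,
$$\sum_{i\ge1}\|f_i\|_6^6\le\sum_{i\ge1}\|f_i\|_2^4\,\|\dot f_i\|_2^2\le\|d_0\|_2^6/h^2.$$

(b) For $q=\infty$, use Proposition 1(b). For finite $q$, we use the Marcinkiewicz theorem [15, Appendix B]. It states that a sublinear map of weak types $(p_0,m_0)$ and $(p_1,m_1)$, with $p_0<p_1$, $1\le p_j\le m_j$ and $m_0\ne m_1$, is of strong type $(p,m)$ whenever $(1/p,1/m)$ lies on the open segment between the points $(1/p_j,1/m_j)$.

Fix $r=p/\gamma$. By Proposition 1(b), the map $d_0\mapsto(\|H^id_0\|_r)_{i\ge1}$ has weak type $(\tilde p,\tilde m)$ whenever $1\le\tilde p<r$ and $1/\tilde m=\frac12(1/\tilde p-1/r)$. At $\tilde p=p$ this gives $\tilde m=q+2p=q/\gamma>p$. Interpolate between two nearby values of $\tilde p$. $\square$

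## 3 Impossibility of string stability below the critical steepness

We use one family of leader motions. Fix a smooth $\psi$, compactly supported in $(0,\infty)$, with $|\psi''|\le1$ and with $\psi''=1$ on some interval $[t_0,t_0+7]$. The *pulse of height $\lambda$ for $N$ followers* is
$$x_0(t)=\lambda\tau^2\psi(t/\tau),\qquad\tau=h\sqrt N,\qquad d_1=\dots=d_N=0.$$
It satisfies $\|d_0\|_p=\lambda\tau^{1/p}\|\psi''\|_p$. By Chebyshev's inequality, $\phi_i$ has mass at least $8/9$ within $3\tau$ of $ih$. Since $8/9-1/9>3/4$, for every $i\le N$ we have
$$f_i\ge\tfrac34\lambda\quad\text{on}\quad I_i=ih+\tau[t_0+3,\,t_0+4].\tag{6}$$

### 3.1 PD controllers with a nonlinear spring

**Proposition 3.** *Apply the pulse to the chain with controller (3), and let $1\le p<\infty$. Suppose that $\eta>0$ satisfies $k(\eta)\le\lambda/4$ and $16\beta\eta\le\lambda\tau$. Then every follower satisfies*
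$$\|(\mathcal Me)_i\|_p\ge\lambda\tau^{1/p}/8\qquad\text{or}\qquad\|e_i\|_p\ge\eta(\tau/2)^{1/p}.\tag{7}$$

*Proof:* Suppose the second inequality fails. Then the set $Z=\{t\in I_i:|e_i(t)|<\eta\}$ has measure greater than $\tau/2$. Put $y=\max(\eta-e_i,0)$, so that $y(\inf Z)\le2\eta$ and $y>0$ on $Z$.

At almost every point of $I_i$ where $y>0$, (5) and (6) give $\beta\dot y\le-\lambda/2+|(\mathcal Me)_i|$. Where $y=0$, we have $\dot y=0$ almost everywhere. Integrating from $\inf Z$ to the end of $I_i$ yields
$$0\le2\beta\eta-\lambda\tau/4+\int_{I_i}|(\mathcal Me)_i|.$$
The integral is thus at least $\lambda\tau/8$, and Hölder's inequality gives the first alternative. $\square$

**Theorem 1.** *Let $1<p<\infty$, $1\le q<\infty$ and $\gamma=q/(q+2p)$. If the chain with controller (3) is $(L_p,\ell_q)$ string stable, even just for disturbances on the leader, then $\liminf_{e\downarrow0}k(e)/e^\gamma>0$.*

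*Proof:* Let $\delta$ correspond to $\epsilon=1$. Apply the pulse with $\|d_0\|_p=\delta$, so that $\lambda=cN^{-1/(2p)}$.

If the first alternative of (7) holds for at least half of the followers, then $\|\mathcal Me\|_{p,q}\ge cN^{1/q}$. For large $N$ this contradicts Proposition 1(b), because $\|e\|_{p,q}\le1$.

If the second holds for at least half of them, then $\|e\|_{p,q}\ge c_1\eta N^{1/(2p\gamma)}$, because $\frac1q+\frac1{2p}=\frac1{2p\gamma}$. This is impossible for $\eta=\eta_N:=(2/c_1)N^{-1/(2p\gamma)}$.

So $\eta_N$ must violate a hypothesis of Proposition 3. As $16\beta\eta_N\le\lambda\tau$ for large $N$, we get $k(\eta_N)>\lambda/4=c\,\eta_N^\gamma$. The claim follows since $k$ is nondecreasing and $\eta_{N+1}/\eta_N\to1$. $\square$

### 3.2 General controllers without integrators

The classical law $u_i=w_i/h+ae_i$ is linear and memoryless, and for $g_i=1$ it gives $\dot e_i=-h(ae_i+d_i)$. This cancellation requires the exact mass. We now show that the cube root returns as soon as two masses must be served.

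Consider controllers of the form
$$u_i(t)=\Phi_i(t,z_i(t)),\qquad z=\mathcal G(e,w),\tag{8}$$
where the $z_i$ are vector signals and
$$\|\mathcal G(e,w)-\mathcal G(e',w')\|_{2,2}\le G\big(\|e-e'\|_{2,2}+\|w-w'\|_{2,2}\big),$$
$$|\Phi_i(t,z)-\Phi_i(t,z')|\le\Omega(|z-z'|).$$
The constant $G$ and the nondecreasing concave function $\Omega$ are independent of $i$, $t$ and $N$. Otherwise $\mathcal G$ and $\Phi_i$ are arbitrary. They may be nonlinear, time-varying, heterogeneous and dependent on $N$. The filter $\mathcal G$ may be centralized, and $\Phi_i$ may even use advance knowledge of $d_0$.

**Theorem 2.** *Suppose that a controller (8) makes the chain $(L_2,\ell_2)$ string stable both when all $g_i=g$ and when all $g_i=g'$, for two distinct positive numbers $g,g'$. Then $\liminf_{r\downarrow0}\Omega(r)/r^{1/3}>0$.*

*Proof:* Apply the same pulse to both chains, with $\lambda=cN^{-1/4}$ and $c$ so small that $\|e\|_{2,2}\le1$ and $\|e'\|_{2,2}\le1$. By (4), $w-w'=h\mathcal M(e-e')$. Proposition 1(a) then gives $\|z-z'\|_{2,2}\le C$.

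Let $\chi_i$ be the symmetric tent function of height 1 on $I_i$, and set
$$\langle y\rangle=\frac2{N\tau}\sum_{i=1}^N\int\chi_iy_i\,dt.$$
This is an average with respect to a probability measure. By Cauchy–Schwarz, $|\langle y\rangle|\le CN^{-3/4}\|y\|_{2,2}$.

Average (4), integrating the term $\dot e_i$ by parts. This gives $g\langle u\rangle=\langle f\rangle+O(N^{-3/4})$, and likewise for $g'\langle u'\rangle$. By (6) and Jensen's inequality, for all large $N$,
$$cN^{-1/4}\le|\langle u-u'\rangle|\le\Omega\big(\langle|z-z'|\rangle\big)\le\Omega(CN^{-3/4}).$$
Since $\Omega$ is nondecreasing, the claim follows. $\square$

In particular, the maps $\Phi_i$ cannot be uniformly Lipschitz, nor uniformly Hölder of any exponent above $1/3$.

## 4 Satisfying string stability at the critical steepness

### 4.1 A global bound with the cube-root spring

For $a,\rho>0$ and $0<\gamma\le1$, define
$$k_\gamma(e)=a\operatorname{sgn}(e)\max\big(|e|,\ \rho^{1-\gamma}|e|^\gamma\big).$$
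This spring equals $ae$ outside $[-\rho,\rho]$. The next theorem assumes only $ah^2>2$, the usual headway condition for the linear PD controller [1].

**Theorem 3.** *Let $\mu=a-2/h^2>0$, $b\ge0$ and $\rho>0$. Let the $g_i\ge1$ be arbitrary, and let $u_i=k_{1/3}(e_i+\nu_i)+b\dot e_i$, where $\nu$ is a sensor noise. Then for all $N$ and all square-integrable $d$ and $\nu$,*
$$\|e\|_{2,2}\le\frac3\mu\big(\|d\|_{2,2}+2a\|\nu\|_{2,2}\big)+\frac{\|d_0\|_2^3}{\mu^3\rho^2h}.$$

*Proof:* We keep $\gamma$ general for later use. By (4),
$$\Big(b+\frac1{g_ih}\Big)\dot e_i+k_\gamma(e_i+\nu_i)=\frac{f_i+(\mathcal Me)_i-d_i}{g_i}.\tag{9}$$
Put $\Theta(e)=\operatorname{sgn}(e)\min(|e|,\rho^{\gamma-1}|e|^{2-\gamma})$, so that $k_\gamma(e)\Theta(e)=ae^2$. We claim that
$$k_\gamma(e+\nu)\Theta(e)\ge ae^2-2a|e||\nu|.$$
By symmetry, take $e>0$. Since $k_\gamma(e)/e$ is nonincreasing, the ratio $k_\gamma(e+\nu)/k_\gamma(e)$ is at least $1-|\nu|/e$ when $\nu\ge-e$. When $\nu<-e$, it is at least $-|\nu|/e\ge1-2|\nu|/e$. This proves the claim.

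Multiply (9) by $\Theta(e_i)$, integrate over $[0,T]$ and sum over $i$. The derivative terms are nonnegative, because $\int_0^{e_i(T)}\Theta\ge0$. Let $X$ be the $(L_2,\ell_2)$ norm of $e$ on $[0,T]$, and let $r=2/\gamma$. Proposition 1(a) and Hölder's inequality give
$$\mu X^2\le\big(\|d\|_{2,2}+2a\|\nu\|_{2,2}\big)X+\rho^{\gamma-1}\|f\|_{r,r}X^{2-\gamma}.$$
By Young's inequality, for nonnegative numbers,
$$X\le A+BX^{1-\gamma}\quad\Longrightarrow\quad X\le A/\gamma+B^{1/\gamma}.\tag{10}$$
Letting $T\to\infty$, we obtain
$$\|e\|_{2,2}\le\frac{\|d\|_{2,2}+2a\|\nu\|_{2,2}}{\gamma\mu}+\Big(\frac{\rho^{\gamma-1}\|f\|_{r,r}}\mu\Big)^{1/\gamma}.\tag{11}$$
For $\gamma=1/3$ we have $r=6$, and Proposition 2(a) completes the proof. $\square$

With $b=0$ and $\nu=0$, this controller has the form (8) with $\Omega(r)=C(r^{1/3}+r)$. Theorem 2 is therefore sharp.

**Remark 1 (large disturbances).** No spring avoids the cubic term. Take the pulse with $\lambda=1$, and fix $\eta>0$ with $k(\eta)\le1/4$. For large $N$, Propositions 3 and 1(a) give $\|e\|_{2,2}\ge cN^{3/4}\ge c\|d_0\|_2^3$. Thus (3) cannot have the global *linear* gain that the PID controller of [2] provides.

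### 4.2 General springs and norms

For small disturbances, only the behaviour of $k$ near zero matters. The spring may saturate, and the headway may be arbitrarily small.

**Theorem 4.** *Let $p,q,\gamma$ be as in Proposition 2(b). If $\liminf_{e\downarrow0}k(e)/e^\gamma>0$, then the chain with controller (3) is $(L_p,\ell_q)$ string stable for every $h>0$ and $b\ge0$.*

*Proof:* Choose $\kappa>0$ and $0<\rho_0\le1$ such that $|k(e)|\ge\kappa|e|^\gamma$ for $|e|\le\rho_0$. Let $\rho\le\rho_0$ and $\|d\|_{p,q}\le\epsilon\le1$. Consider a horizon $[0,T]$ on which
$$\|e\|_{p,q}\le\epsilon,\qquad\|e\|_{\infty,\infty}\le\rho.\tag{12}$$
All norms below are taken on $[0,T]$, and constants do not depend on $\epsilon$ or $\rho$.

Write $W_i=A_i+B_i$, where $A_i$ consists of $f_i$ and the terms of lag $l\ge2$. By Proposition 1(b), the $L_p\to L_{p/\gamma}$ norms of these filters are summable over $l$. Together with Proposition 2(b) and $\ell_q\subset\ell_{q/\gamma}$, this gives
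$$\|A\|_{p/\gamma,\,q/\gamma}\le C\epsilon,\qquad\|B\|_{p,q}\le C\epsilon.$$
Multiply (5) by $\operatorname{sgn}(e_i)|e_i|^{p-\gamma}$ and integrate. For $t\le T$, Hölder's inequality gives
$$\frac{\beta|e_i(t)|^{p+1-\gamma}}{p+1-\gamma}+\kappa\int_0^t|e_i|^p\le\|A_i\|_{p/\gamma}\|e_i\|_p^{p-\gamma}+\rho^{1-\gamma}\|B_i\|_p\|e_i\|_p^{p-1}.$$
The first term on the left yields $\|e\|_{\infty,\infty}^{p+1-\gamma}\le C\epsilon^p$. For the second, take $t=T$, apply (10), and take the $\ell_q$ norm over $i$. This yields
$$\|e\|_{p,q}\le C\epsilon^{1/\gamma}+C\rho^{1-\gamma}\epsilon.$$

Fix $\rho$ with $C\rho^{1-\gamma}\le1/4$. For all sufficiently small $\epsilon$, (12) then implies the same bounds with $\epsilon/2$ and $\rho/2$. Both norms are continuous in $T$ and vanish at $T=0$, so (12) holds for every $T$. $\square$

Theorems 1 and 4 together prove the first two lines of the table.

## 5 The $\ell_\infty$ versions of string stability

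### 5.1 A logarithmic threshold for $(L_2,\ell_\infty)$

By Theorem 4, any power $\gamma<1$ achieves $(L_2,\ell_\infty)$ string stability. The threshold lies on a finer scale.

**Theorem 5.** *Let $k$ be a spring with $k(e)=ae\log^\sigma(1/|e|)$ for small $e\ne0$, where $a>0$ and $\sigma\ge0$. For every $h>0$ and $b\ge0$, the chain with controller (3) is $(L_2,\ell_\infty)$ string stable if and only if $\sigma>1/4$.*

*Proof of necessity:* Assume that $\|d\|_{2,\infty}\le\delta$ implies $\|e\|_{2,\infty}\le1$. Constants may depend on $\delta$.

*Step 1: successive manoeuvres.* Call $d$ a manoeuvre if $d$ and $x_0$ have compact support in time. For finitely many manoeuvres $d^{(j)}$, with responses $e^{(j)}$ from rest, we claim that
$$\max_i\sum_j\|d_i^{(j)}\|_2^2\le\delta^2\quad\Longrightarrow\quad\max_i\sum_j\|e_i^{(j)}\|_2^2\le1.\tag{13}$$
To see this, run them one after another. After any number of them, $e$ is square integrable by assumption. So is $(x,\dot x)$, since $x_i=H(x_{i-1}-e_i)$. The state therefore comes arbitrarily close to zero at arbitrarily late times. Start the next manoeuvre at such a time. By continuous dependence, its response on any prescribed finite horizon is arbitrarily close to its response from rest. This proves (13).

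Applying (13) to $\lfloor\delta^2/\|d_0\|_2^2\rfloor$ copies of a pulse with $\|d_0\|_2\le\delta$ shows that its response satisfies
$$\|e_i\|_2\le C\lambda\sqrt\tau\quad\text{for all }i.\tag{14}$$

*Step 2: one scale.* For large $n$, put $\tau=h\sqrt n$ and $\lambda=c_0\tau^{-1/2}(\log n)^{-\sigma}$. Prescribe the motion
$$x_i(t)=\frac in\,\lambda\tau^2\,\psi\Big(\frac{t-ih}\tau\Big),\qquad0\le i\le n.$$
By Taylor's formula, $e_i$, $\dot e_i$ and $\ddot x_i$ are $O(\lambda)$, and they are supported on intervals of length $O(\tau)$. This motion is produced by $d_i=\ddot x_i-k(e_i)-b\dot e_i$, and
$$\|d_i\|_2\le C\lambda(\log n)^\sigma\sqrt\tau\le\delta$$
if $c_0$ is small.

Leave all later vehicles undisturbed. For the next $n$ of them, vehicle $n$ is a leader performing a delayed pulse, and (14) applies if $c_0$ is small. Use Proposition 3 on this subchain with $p=2$ and $\eta=c\lambda(\log n)^{-\sigma}\le\lambda$.

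If the second alternative of (7) holds for at least half of these vehicles, then they have $\|e_i\|_2\ge c\eta\sqrt\tau$. Otherwise, Proposition 1(a) gives $\sum_i\|e_i\|_2^2\ge cn\lambda^2\tau$. By (14), a fixed fraction of them then have $\|e_i\|_2\ge c\lambda\sqrt\tau$. In both cases, for a fixed $c_1>0$, at least $c_1n$ of them satisfy
$$\|e_i\|_2\ge c(\log n)^{-2\sigma}.$$
Call the last of these the target. Every disturbed vehicle is ahead of the target by a number of places in $[c_1n,2n)$.

*Step 3: many scales.* Fix an integer $Q\ge2/c_1$ and take $n=Q^j$ for $j_0\le j\le J$. In a sufficiently long chain, shift each manoeuvre so that its target is vehicle $N$. The disturbed blocks are then disjoint. By (13), $c\sum_{j=j_0}^Jj^{-4\sigma}\le1$ for every $J$. Hence $\sigma>1/4$.

*Proof of sufficiency:* Let $\sigma>1/4$ and $\|d\|_{2,\infty}\le\epsilon\le1$. Suppose that $\|e\|_{2,\infty}\le\epsilon$ on $[0,T]$, and take all norms on this interval. As in Theorem 4, it suffices to improve this bound to $\epsilon/2$ when $\epsilon$ is small.

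*Step 1: a block estimate.* We show that every block $\mathcal B$ of at most $4n$ consecutive followers satisfies
$$\sum_{m\in\mathcal B}\|sH^{2n}e_m\|_2^2\le C\epsilon^2(\log2n)^{-2\sigma}.\tag{15}$$
For bounded $n$ this is immediate, so let $n$ be large. For $\zeta\ge0$, write $D_\zeta y(t)=y(t)-y(t-\zeta)$. First,
$$\Big(\sum_{m\in\mathcal B}\|D_\zeta W_m\|_2^2\Big)^{1/2}\le C\epsilon(\sqrt n+\zeta).\tag{16}$$
Indeed, $f-d$ contributes at most $C\epsilon\sqrt n$. By Proposition 1(a), so do the errors of $\mathcal B$ and of its $n$ predecessors. All other errors act through lags $l>n$, and Proposition 1(b) gives
$$\sum_{l>n}\|D_\zeta s^2H^{l+1}\|_{L_2\to L_2}\le C\zeta\sum_{l>n}l^{-3/2}\le C\zeta/\sqrt n.$$
They therefore contribute at most $C\epsilon\zeta$, which proves (16).

Now put $\theta=n^{-1/8}$, and let $y$ be $D_\zeta e_m$ clipped to $[-\theta,\theta]$. Apply $D_\zeta$ to (5), multiply by $y$ and integrate. The derivative term is nonnegative, so
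$$\int y\,D_\zeta\big(k(e_m)\big)\le\|D_\zeta W_m\|_2\|y\|_2.$$
The integrand is nonnegative by monotonicity. The slope of $k$ on $[-\sqrt\theta,\sqrt\theta]$ is at least $c(\log n)^\sigma$. Hence the integrand is at least $c(\log n)^\sigma y^2$, except where $|e_m(t)|$ or $|e_m(t-\zeta)|$ exceeds $\sqrt\theta$. That set has measure at most $2\epsilon^2/\theta$, so it contributes at most $2\epsilon^2\theta$ to $\|y\|_2^2$. Therefore
$$\|y\|_2\le C(\log n)^{-\sigma}\|D_\zeta W_m\|_2+\epsilon\sqrt{2\theta}.$$
The clipped-off part satisfies $\|D_\zeta e_m-y\|_1\le4\epsilon^2/\theta$. Since $\|H^n\|_{L_1\to L_2}\le Cn^{-1/4}$, we obtain
$$\|H^nD_\zeta e_m\|_2\le C(\log n)^{-\sigma}\big(\|D_\zeta W_m\|_2+\epsilon\big).\tag{17}$$

Let $t_n$ be the mode of $\phi_n$. Since $\int\dot\phi_n=0$,
$$sH^ne_m(t)=\int\dot\phi_n(t')\big(e_m(t-t')-e_m(t-t_n)\big)\,dt'.$$
The bracket is, up to sign, a delayed copy of $D_{|t'-t_n|}e_m$. We have $\int|\dot\phi_n|\le Cn^{-1/2}$, and integration by parts gives $\int|\dot\phi_n(t')||t'-t_n|\,dt'=1$. Apply $H^n$ to the identity. Minkowski's inequality, (17) and (16) then give (15).

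*Step 2: near and far vehicles.* For an integer $J\ge1$, write $W_i=U_i+V_i$, where $V_i$ collects the lags $l\ge2^{J+2}$. Proposition 1(b) gives $\|V_i\|_\infty\le C2^{-J/4}$.

For $4n\le l<8n$, where $n=2^j$ and $0\le j<J$, factor
$$s^2H^{l+1}=(sH^{l+1-2n})(sH^{2n}).$$
Each exponent $l+1-2n$ occurs at most twice. Moreover, $\sum_{m\ge1}|sH^m|^2\le h^{-2}$ on the imaginary axis. Cauchy–Schwarz at each frequency, followed by (15), yields
$$\|U_i\|_2^2\le C\epsilon^2\Big(1+\sum_{j=1}^Jj^{-2\sigma}\Big)\le C\epsilon^2\sqrt J.$$
Here the term 1 accounts for $f_i-d_i$ and the lags below 4.

*Step 3: summing over amplitudes.* Let $L\ge L_0$, with $L_0$ large. Put $\eta=\exp(-2L)$ and $J=\lceil16L\rceil$, so that $\|V_i\|_\infty\le k(\eta)/2$. Multiply (5) by $y=k(e_i)\mathbf 1_{\{|e_i|>\eta\}}$ and integrate:
$$\beta\int_\eta^{\max(\eta,|e_i(t)|)}k+\frac12\int_0^ty^2\le\|U_i\|_2\|y\|_2.$$
Thus $\|y\|_2\le C\epsilon L^{1/4}$, and the first term is at most $C\epsilon^2\sqrt L$. Taking $L=L_0$, the latter bound shows that $|e_i|\le\exp(-L_0)$ once $\epsilon$ is small enough, depending on $L_0$.

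Where $\exp(-2L)<|e_i|\le\exp(-L)$, we have $|e_i|\le a^{-1}L^{-\sigma}|y|$. Summing over $L=L_0,2L_0,4L_0,\dots$ gives
$$\|e_i\|_2\le C\epsilon L_0^{1/4-\sigma},$$
with $C$ independent of $L_0$. For $L_0$ large, this is at most $\epsilon/2$. $\square$

**Remark 2 (the linear case).** Theorem 3 of [1] asserts $(L_2,\ell_\infty)$ string stability for a linear PD controller, which is the case $\sigma=0$. Its proof bounds a sum $\|\sum_mG_md_m\|_2$ by $\max_\omega\sum_m|G_m(j\omega)|\cdot\max_m\|d_m\|_2$. This step is not valid. For $M$ ideal filters with disjoint bands, each with a unit input inside its band, the two sides are $\sqrt M$ and $1$. The manoeuvres above exploit the same effect.

### 5.2 Impossibility of $(L_\infty,\ell_\infty)$ string stability

The bounded-input bounded-output version was left open in [1]. No continuous spring achieves it, however steep.

**Theorem 6.** *Take any controller (3), any $h>0$ and any $\delta,M>0$. There are $N$ and $d$, with $d_0=0$ and $\|d\|_{\infty,\infty}\le\delta$, such that $\|e\|_{\infty,\infty}\ge M$.*

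*Proof:* We prescribe a motion $x_n(t)=Y(t-nh,n)$, for $n\in\mathbb Z$, and compute the disturbance that produces it. With $\xi=t-nh$, the spacing error is
$$\mathcal EY(\xi,n)=Y(\xi+h,n-1)-Y(\xi,n)-h\,\partial_\xi Y(\xi,n).$$
The function $P=(\xi^2+h^2n)/2$ has acceleration 1 and error 0. The function $Q=-n$ has acceleration 0 and error 1.

Choose smooth functions $E$ and $A$, compactly supported in $(-1,1)$, with $E(0)=M+1$ and $|A-k\circ E|\le\delta/2$. For $0<\alpha\le1$, put
$$R=(1+\xi^4+n^2)^{1/4},\qquad\vartheta=\alpha\log R,\qquad Y=A(\vartheta)P+E(\vartheta)Q.$$
Give $\partial_\xi^j\partial_n^l$ the weight $m=j+2l$. Derivatives of $P$ and $Q$ of weight $0\le m\le3$ are $O(R^{2-m})$. Derivatives of $A(\vartheta)$ and $E(\vartheta)$ of weight $1\le m\le3$ are $O(\alpha R^{-m})$.

Fix a point $(\xi_0,n_0)$, where $\vartheta=\vartheta_0$, and set $Z=Y-A(\vartheta_0)P-E(\vartheta_0)Q$. On the box $|\xi-\xi_0|\le h$, $|n-n_0|\le1$, we have $|\vartheta-\vartheta_0|\le C\alpha$. By Leibniz's rule, the derivatives of $Z$ of weights 2 and 3 are $O(\alpha)$ there. Taylor's formula gives
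$$|\mathcal EZ(\xi_0,n_0)|\le\sup|\partial_nZ|+\tfrac{h^2}2\sup|\partial_\xi^2Z|,$$
with suprema over the box, and the same holds for $\partial_\xi Z$. Hence, uniformly in $(\xi,n)$,
$$e=E(\vartheta)+O(\alpha),\qquad\dot e=O(\alpha),\qquad\ddot x=A(\vartheta)+O(\alpha).$$

The spring is uniformly continuous on bounded sets. For small $\alpha$, the disturbance $d=\ddot x-k(e)-b\dot e$ is therefore bounded by $\delta$, while $e\ge M$ at $(\xi,n)=(0,0)$. The motion has compact support. Translating it into $t>0$ and $1\le n\le N$ gives a solution from rest with an undisturbed leader. $\square$

## 6 Example

Take the parameters $a=b=1/6$ and $h=5$ used in [1], and let $\rho=1$. Then $\mu=13/150$. Without sensor noise, Theorem 3 gives, for the cube-root spring and every $N$,
$$\|e\|_{2,2}\le35\|d\|_{2,2}+308\|d_0\|_2^3.$$

For comparison, use $k_\gamma$ with $1/3<\gamma\le1$. For each fixed $\delta>0$, as $N\to\infty$,
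$$\sup_{\|d\|_{2,2}\le\delta}\|e\|_{2,2}\asymp N^{\frac34-\frac1{4\gamma}}.$$
For the upper bound, put $r=2/\gamma<6$. Proposition 1(b) gives $\|f\|_{r,r}^r\le C\sum_{i\le N}i^{-(r-2)/4}\le CN^{(6-r)/4}$, which we insert in (11). For the lower bound, apply Proposition 3 with $\lambda=cN^{-1/4}$ and $\eta=c\lambda^{1/\gamma}$. One of its alternatives holds for at least half of the followers. With Proposition 1(a), they give $\|e\|_{2,2}\ge c\sqrt N$ and $\|e\|_{2,2}\ge c\eta N^{3/4}$ respectively, and either is enough.

The worst error thus grows like $N^{1/2}$ with the linear spring and like $N^{1/4}$ with the square root. With the cube root it stays bounded.

## 7 Conclusion

With time headway, disturbances on the leader can be rejected in the $\epsilon$–$\delta$ sense of $(L_2,\ell_2)$ string stability without integral action. Among PD controllers with a nonlinear spring, a cube-root singularity is necessary and sufficient. It remains necessary for the general controllers (8) when the mass is uncertain. The required steepness depends strongly on the norm: a logarithmic factor is enough for $(L_2,\ell_\infty)$, while no continuous spring is enough for $(L_\infty,\ell_\infty)$.

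These results concern ideal double integrators that start at equilibrium. We have not analysed actuator lag, delay or sampling, which matter for any feedback of infinite slope. The case $p=1$ also remains open, as does an exact $(L_2,\ell_\infty)$ criterion for springs outside the logarithmic family.
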